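\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{\bf Global Reversals and Critical Exponents at the
Positive-Overlap Transition of the SK Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Sherrington-Kirkpatrick (SK) model at a fixed inverse
temperature $\beta>1$, in a Gaussian or uniform field of strength
$y/\sqrt N$, letting first $N$ and then $y$ tend to infinity. The field
breaks the spin-flip symmetry by favouring one of two halves of the Gibbs
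measure. We prove that it does not keep favouring the same half. The
limiting system reverses its global orientation infinitely often, almost
surely, and its mean number of reversals up to strength $y$ is asymptotic to
a constant times $y^{1/3}$. The probability of a negative overlap is
asymptotic to a constant times $y^{-2/3}$ for two replicas in the same
field. For replicas in fields $y$ and $\lambda y$, with $\lambda>1$ fixed, it
has a positive limit independent of $\beta$. These laws come from a
non-Gaussian self-similar process of index $2/3$, which we construct. The
proofs take as input recent preprints that identify the zero-field overlap
array and the shape of the Parisi measure.
\end{abstract}

\section{Introduction}

The usual way to break a symmetry is to apply a field that vanishes in the
thermodynamic limit. Agostini, Barra and De Sanctis \cite{abd} did this for
the SK model with a random field of variance $x=y^2/N$. They found that at
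the cavity value $y=\beta$ the mean overlap equals the zero-field mean square
overlap, which is positive at low temperature. They also expanded the mean
overlap for small $y$, and discussed critical exponents as
$\beta\downarrow1$.

A positive overlap says that two replicas agree on a global orientation. It
does not say which one. We therefore ask: \emph{if the direction of the field
is kept fixed and its strength is increased, does it keep selecting the same
orientation?} If there are only two pure states, exchanged by the spin flip,
it does. Their free energy difference is $y$ times a Gaussian variable, so
it never changes sign, and negative overlaps have probability of order $1/y$.
The spherical SK model is expected to follow this picture
\cite[Section 11.1]{bclw}.

The Ising SK model does not. For every fixed $\beta>1$, with $N\to\infty$
taken before $y\to\infty$, we establish:
\begin{enumerate}
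\item a scaling limit, on the scale $y^{2/3}$, for the free energy difference
between the two orientations (Theorems \ref{limit} and \ref{scaling});
\item the decay of the probability of a negative overlap as
$y^{-2/3}=(Nx)^{-1/3}$, with its amplitude (Theorem \ref{negative});
\item the failure of positivity between two fields with any fixed ratio
$\lambda>1$ (Theorem \ref{negative});
\item infinitely many reversals of the orientation, with a mean number
growing as $y^{1/3}=(Nx)^{1/6}$ (Theorem \ref{reversals}).
\end{enumerate}

Positivity of the overlap is known after a mixed $p$-spin perturbation
\cite{tal,pan1} and in a field independent of $N$ (see \cite{chen} and the
work of Talagrand cited there). These results concern two replicas of one
Gibbs measure. Closest to our subject are the replica computations of
Yoshino and Rizzo \cite{yr} and of Le Doussal, M\"uller and Wiese \cite{lmw},
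which describe magnetization steps on the field scale $N^{-1/2}$. Chaos in the
field was studied numerically in \cite{bc}. Our amplitudes involve the density
of the Parisi measure at zero, which also governs the upper deviations of the
free energy and its singularity in a small fixed field \cite{pr,pei}. We have
not found the four statements above in the literature, even as predictions.

The passage to a Ruelle cascade is a routine consequence of a theorem of
Aronow and Lopatto \cite{al}. The new work is the analysis of the cascade for
large $y$. Cutting it near the root gives the scaling limit. Varying one
Gaussian coordinate along one branch then gives a local limit theorem, precise
enough to count zeros. Section \ref{def} lists the results we use, Section
\ref{order} treats the two limits, and Section \ref{exp} the exponents. Open
questions are in Section \ref{final}.

\section{Model, notations, previous results}\label{def}

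Fix $\beta>1$. Let $\omega$ be the Gibbs measure on $\{-1,1\}^N$ with weights
proportional to $\exp(\beta N^{-1/2}\sum_{i<j}J_{ij}\sigma_i\sigma_j)$, where
the $J_{ij}$ are independent standard Gaussians. Write
$q(\sigma,\sigma')=N^{-1}\sum_i\sigma_i\sigma_i'$ and
$q_{ab}=q(\sigma^a,\sigma^b)$. The measure in a field is
\[
\omega_y(\,\cdot\,)=\frac{\omega(\,\cdot\;e^{yg_N})}{\omega(e^{yg_N})},
\qquad g_N(\sigma)=\frac1{\sqrt N}\sum_iJ_i\sigma_i .
\]
The $J_i$ are either further independent standard Gaussians, as in
\cite{abd}, or all equal to $1$. The same $J_{ij}$ and $J_i$ are used for all
$y$.

\begin{definition}
Sample a reference configuration $\sigma^0$ from $\omega$. The
{\bf orientation} is $P_N(y)=\omega_y(\sgn q(\cdot,\sigma^0))$. A
{\bf reversal} is a change of sign of $P_N$, and $R_N(Y)$ is the number of
reversals in $(0,Y]$. We also put
$\Pi_N(y,y')=\E\,(\omega_y\otimes\omega_{y'})(q_{12}<0)$.
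\end{definition}

Throughout, $\E$ averages over all randomness not averaged by a Gibbs
measure, $\Rightarrow$ is convergence in law, and $C$ is a constant depending
only on $\beta$.

\subsection{Some useful results}

Let $\mu$ be the zero-field Parisi measure and $\zeta(r)=\mu([0,r])$.

\begin{proposition}[{\cite[Theorem 1.1]{lop1}, \cite[Appendix B]{lop2}; see
also \cite[Theorems 1, 2]{pei}}]\label{parisi}
The support of $\mu$ is an interval $[0,q_*]$ with $0<q_*<1$. The measure has
exactly one atom, at $q_*$, and $\zeta(r)/r\to\rho\in(0,\infty)$ as
$r\downarrow0$.
\end{proposition}

So $\zeta$ is a homeomorphism of $[0,q_*)$ onto some $[0,\zeta_*)$ with
$\zeta_*<1$, and $r/C\le\zeta(r)\le Cr$. Put $\chi(r)=\int_0^r\zeta$ and
$\chi_*=\chi(q_*)$.

We use the construction of the Ruelle cascade in \cite{bs}. Let $T_{ij}$ be
the time at which $i$ and $j$ merge in a Bolthausen-Sznitman coalescent on
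$\mathbb N$, and let $U_{ij}=e^{-T_{ij}}$, so that $U_{ii}=1$. Independently,
let $(v_\alpha)$ be Poisson-Dirichlet weights with parameter $\zeta_*$. Set
$Q_{\alpha\alpha}=q_*$, and
$Q_{\alpha\alpha'}=\zeta^{-1}(\zeta_*U_{\alpha\alpha'})>0$ for
$\alpha\ne\alpha'$.

\begin{proposition}[{\cite[Theorem 1.2]{al}}]\label{array}
For replicas from $\omega$, averaged over the disorder,
$(q_{ab})_{a<b}\Rightarrow(\epsilon_a\epsilon_bQ_{\alpha^a\alpha^b})_{a<b}$.
Here the $\alpha^a$ are independent samples from $v$, and the $\epsilon_a$ are
independent fair signs, independent of the rest.
\end{proposition}

Given $(v,Q)$, let $(B^\alpha_r)_{r\le q_*}$ be jointly Gaussian Brownian
motions with
$\operatorname{Cov}(B^\alpha_r,B^{\alpha'}_{r'})=\min(r,r',Q_{\alpha\alpha'})$.
Put $g_\alpha=B^\alpha_{q_*}$ and
\[
Z(y)=\sum_\alpha v_\alpha e^{yg_\alpha},\qquad
L(y)=\log Z(y)-\tfrac12\chi_*y^2,\qquad D(y)=L(y)-L(-y).
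\]
Almost surely $Z$ is entire. We write $\av{\cdot}_y$ for the average over
independent samples $\alpha^1,\alpha^2,\dots$ from the weights
$v_\alpha e^{yg_\alpha}/Z(y)$.

For $r\in(0,q_*)$, the classes of the relation $Q_{\alpha\alpha'}\ge r$ are
called $r$-clusters. Rank them by their weights $w_i$. Let $b_i$ be the common
value of $B_r^\alpha$ on cluster $i$, and put
$Z_i(y)=w_i^{-1}\sum_{\alpha\in i}v_\alpha e^{y(g_\alpha-b_i)}$. Under
$\av\cdot_y$ cluster $i$ has weight $w_i^y=w_ie^{yb_i}Z_i(y)/Z(y)$. The
following properties are standard.

\begin{proposition}\label{cascade}
Fix $r\in(0,q_*)$ and write $\zeta=\zeta(r)$.
\begin{itemize}
\item[(a)] Under $\E\av\cdot_y$, the joint law of all the variables
$Q_{\alpha^a\alpha^b}$, $B_r^{\alpha^a}-y\chi(r)$ and $g_{\alpha^a}-y\chi_*$
does not depend on $y\in\R$.
\item[(b)] The families $(w_i)$, $(b_i)$, $(Z_i)$ are independent, and the
$Z_i$ are i.i.d. Given a fresh copy of $U$, the $b_i$ are centered Gaussian
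with covariance $\zeta^{-1}(\zeta(r)U_{ij})$. Moreover $w_i=u_i/S$, where
$(u_i)$ is a Poisson process of intensity $\zeta u^{-1-\zeta}du$ on
$(0,\infty)$ and $S=\sum u_i$. One has $\E\sum w_i^2=1-\zeta$ and
$\operatorname{Var}\log S=\frac{\pi^2}6(\zeta^{-2}-1)$.
\item[(c)] Give the $u_i$ i.i.d.\ marks $X_i$, and let $A>0$ satisfy
$m^\zeta:=\E A(X_1)^\zeta<\infty$. Then the points $u_iA(X_i)/m$ form a Poisson
process of the same intensity, with i.i.d.\ marks whose law is the old one
reweighted by $(A/m)^\zeta$.
\end{itemize}
\end{proposition}

For (b) see \cite{bs} and \cite[Theorem 12]{pit}, and for (c) see
\cite[Proposition A.2]{bs}. For finitely many levels, (a) is the
Bolthausen-Sznitman invariance \cite[Theorem 4.4]{pan2} for a linear function
of the Gaussian increments. It extends to $\mu$ by rounding $Q$ down to finer
and finer grids, since the law in question depends continuously on the law of
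the overlap array.

Since $L(y+s)-L(y)=\log\av{e^{s(g-y\chi_*)}}_y-\chi_*s^2/2$, part (a) shows
that $L$ has stationary increments. In particular $L'(y)$ has the law of
$M=\sum v_\alpha g_\alpha$. Given $(v,Q)$, this variable is centered Gaussian
with variance
\[
\bar Q=\sum_{\alpha,\alpha'}v_\alpha v_{\alpha'}Q_{\alpha\alpha'}\le1 .
\]
Hence $\E L(y)=0$ and $\|L(y)\|_2\le|y|$.

\section{The order parameter of the transition}\label{order}

\subsection{The thermodynamic limit}

The process $D$ is the logarithm of the ratio between the weights of the two
orientations, in the following sense.

\begin{theorem}\label{limit}
Let $\beta>1$. For either choice of the $J_i$, as $N\to\infty$,
$P_N\Rightarrow P:=\tanh(D/2)$ locally uniformly, and for fixed $y,y'$
\[
\Pi_N(y,y')\to\Pi(y,y'):=\tfrac12-\tfrac12\E\,P(y)P(y').
\]
\end{theorem}

\begin{proof}
A random gauge transformation turns the case $J_i\equiv1$ into that of
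independent fair signs $J_i$, without changing the overlaps. In both cases we
then have $\E e^{tg_N(\sigma)}\le e^{t^2/2}$. Given zero-field replicas, the
characteristic function of $(g_N(\sigma^a))_{a\le n}$ is
$\exp(-\frac12\sum t_at_bq_{ab})+O(1/N)$, uniformly in the replicas. So,
jointly with the convergence in Proposition \ref{array},
\[
(g_N(\sigma^a))_{a\ge1}\Rightarrow
\big(\epsilon_0\epsilon_ag_{\alpha^a}+\sqrt{1-q_*}\,\gamma_a\big)_{a\ge1},
\]
with independent standard Gaussians $\gamma_a$. The signs of the overlaps
converge too, because $Q>0$.

For $z\in\mathbb C$ let
$Z_N(z)=\omega\big((1+\sgn q(\cdot,\sigma^0))e^{zg_N}\big)$. Replacing $\omega$
by the empirical measure of $n$ replicas gives a mean square error of at most
$4e^{2|z|^2}/n$, for every $N$. Letting $N\to\infty$ and then $n\to\infty$, we
get
\begin{equation}\label{ZN}
Z_N(z)\Rightarrow e^{(1-q_*)z^2/2}Z(z)
\end{equation}
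in finite-dimensional distributions. As
$\E\sup_{|z|\le K}|Z_N(z)|\le4e^{K^2/2}$, Montel's theorem gives tightness, and
(\ref{ZN}) holds in the space of entire functions. By spin-flip symmetry,
\[
P_N(y)=\frac{Z_N(y)-Z_N(-y)}{Z_N(y)+Z_N(-y)},
\]
which proves the first claim. The same sampling argument, applied jointly to
numerator and denominator, gives
\[
(\omega_y\otimes\omega_{y'})(q_{12}<0)\Rightarrow
\frac{Z(y)Z(-y')+Z(-y)Z(y')}{(Z(y)+Z(-y))(Z(y')+Z(-y'))}
=\frac{1-P(y)P(y')}2 .
\]
These variables are bounded, so their means converge.
\end{proof}

\subsection{The scaling limit}

The levels of the cascade below $r$ contribute a field of size $y\sqrt r$,
while the logarithms of the weights of the $r$-clusters are spaced by
$1/\zeta(r)\approx1/(\rho r)$. The two sizes agree when both equal
\[
\ell=\ell(y)=(y^2/\rho)^{1/3}.
\]
To describe the limit on this scale, let $(\eta_i)$ be, given $U$, centered
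Gaussian with covariance $U_{ij}$. This sequence is exchangeable, so for $k>0$
we may define
\[
\cL_k(s)=\frac1k\log\Big(\lim_{n\to\infty}\frac1n\sum_{i\le n}
e^{k^{3/2}s\eta_i}\Big)-\frac{k^2s^2}4 .
\]
No parameter of the model enters this definition.

\begin{theorem}\label{scaling}
As $k\to\infty$, the finite-dimensional distributions of $\cL_k$ converge to
those of a continuous process $\cL$. For every $\beta>1$, as $y\to\infty$,
\[
\big(L(ys)/\ell(y)\big)_{s\in\R}\Rightarrow\cL\quad\text{locally uniformly.}
\]
The process $\cL$ has stationary increments, and $\cL(\lambda\,\cdot)$ has the
law of $\lambda^{2/3}\cL$ for $\lambda>0$. It is not Gaussian: in fact
$\E e^{k\cL(1)}\ge e^{k^3/4}$ for all $k>0$.
\end{theorem}

We first separate the levels below and above $r$. By de Finetti's theorem the
$b_i$ are i.i.d.\ given their limiting empirical measure $\Lambda_r$. Put
\[
K_r(y)=\frac1{\zeta(r)}\log\int e^{\zeta(r)yb}\Lambda_r(db),\qquad
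L_r(y)=K_r(y)-\tfrac12\chi(r)y^2 .
\]
Put also $Z^{(r)}(y)=\sum_iw_iZ_i(y)$. This process is independent of
$\Lambda_r$.

\begin{lemma}\label{cut}
For all $r\in(0,q_*)$ and $y\in\R$, we have $L_r(y)=\E[L(y)|\Lambda_r]$ and
\begin{align}
\|L(y)-L_r(y)\|_2&\le3/\zeta(r),\label{coarse}\\
\E|\log Z(y)-\log Z^{(r)}(y)|&\le|y|\sqrt r+\tfrac12\chi(r)y^2.\label{fine}
\end{align}
\end{lemma}

\begin{proof}
Write $\zeta=\zeta(r)$. Given $\Lambda_r$, apply Proposition \ref{cascade}(c)
with marks $(b_i,Z_i)$ and factors $e^{yb_i}Z_i(y)$. This gives
\begin{equation}\label{split}
\log Z(y)=K_r(y)+c_r(y)+\log S_y-\log S ,
\end{equation}
where $c_r(y)=\zeta^{-1}\log\E Z_1(y)^\zeta$, and the conditional law of $S_y$
is the law of $S$. It also gives $\E[\av{B_r}_y|\Lambda_r]=K_r'(y)$. By
Proposition \ref{cascade}(a), $\E K_r'(y)=y\chi(r)$, so $L_r(y)$ is centered.
As $L(y)$ is centered too, (\ref{split}) reads
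$L(y)-L_r(y)=\log S_y-\log S$. This has conditional mean zero and $L^2$ norm at
most $2\pi/(\sqrt6\,\zeta)<3/\zeta$.

In the same way $\E\log Z^{(r)}(y)=c_r(y)$. So
$X=\log Z(y)-\log Z^{(r)}(y)$ has mean $\chi(r)y^2/2$. By Jensen's inequality
$X\ge y\sum_i\hat w_ib_i$, where the weights $\hat w_i=w_iZ_i(y)/Z^{(r)}(y)$
are independent of $(b_i)$. Thus $\E X_-\le|y|\sqrt{r/2\pi}$, and
$\E|X|=\E X+2\E X_-$ gives (\ref{fine}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{scaling}]
Fix $k>0$. For large $y$ define $r$ by $\zeta(r)=k/\ell$. By Proposition
\ref{parisi}, as $y\to\infty$,
\[
\frac{y^2}{\ell^2}\,\zeta^{-1}\Big(\frac{ku}\ell\Big)\to ku\quad(0<u\le1),
\qquad \frac{\chi(r)y^2}{2\ell}\to\frac{k^2}4 .
\]
Hence $(yb_i/\ell)_i\Rightarrow(\sqrt k\,\eta_i)_i$. The integral
$\int e^{ksyb/\ell}\Lambda_r(db)$ differs from the average over
$b_1,\dots,b_n$ by $O(n^{-1/2})$ in $L^2$, uniformly in large $y$. So
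$L_r(y\,\cdot)/\ell\Rightarrow\cL_k$ in finite-dimensional distributions.

By (\ref{coarse}), $\|L(ys)-L_r(ys)\|_2/\ell\le3/k$ for every $s$. Fix $p$
values of $s$, and let $d$ be the bounded Lipschitz distance between the
corresponding laws on $\R^p$. Then
$\limsup_y d(L(y\,\cdot)/\ell,\cL_k)\le3p/k$. So the laws of $\cL_k$ are Cauchy
as $k\to\infty$, and $L(y\,\cdot)/\ell$ converges to their limit.

For tightness take $k=1$. The variable $X=K_r(y)/\ell$ satisfies
$\E e^X=e^{y^2r/2\ell^2}\le C$. It is also at least
$(y/\ell)\int b\,\Lambda_r(db)$, whose $L^2$ norm is at most
$y\sqrt r/\ell\le C$. So $\|X\|_2\le C$. Using (\ref{coarse}) for large $y$,
the bound $\|L(y)\|_2\le|y|$ for bounded $y$, and the symmetry $g\to-g$, we
obtain
\begin{equation}\label{var}
\|L(y)\|_2\le C|y|^{2/3}\qquad(y\in\R).
\end{equation}
Stationarity of the increments gives
$\E|L(ys)-L(ys')|^2/\ell^2\le C|s-s'|^{4/3}$, and Kolmogorov's criterion
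applies. Stationarity passes to the limit, and self-similarity follows from
$\ell(\lambda y)=\lambda^{2/3}\ell(y)$.

Finally, $L_r(y)$ is a conditional expectation of $L(y)$. With (\ref{var}) this
gives $\E F(\cL(1))\ge\E F(\cL_k(1))$ for convex Lipschitz $F$. By monotone
convergence, $\E e^{k\cL(1)}\ge\E e^{k\cL_k(1)}=e^{k^3/2-k^3/4}$.
\end{proof}

\section{Critical indices}\label{exp}

Put $\cD(s)=\cL(s)-\cL(-s)$, so that $D(y\,\cdot)/\ell\Rightarrow\cD$.
Reversals, and negative overlaps in a single field, occur when $D(y)$ is of
order one rather than $\ell$. Weak convergence does not resolve such events, so
we need a local statement. From now on $M'$ and $\bar Q'$ come from an
independent copy of the cascade, and $D_r(y)=L_r(y)-L_r(-y)$.

\subsection{A local limit theorem}

Fix $y_0$ such that $\ell\ge1$ and $\ell^2/y^2<q_*$ for $y\ge y_0$.

\begin{proposition}\label{local}
The variable $\cD(1)$ has a continuous, everywhere positive density $p$. Let
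$W=1$ or $W=|D'(y)|$, and correspondingly $\bar W=1$ or $\bar W=\E|M+M'|$. For
$y\ge y_0$ the measure $\E[W;\,D(y)/\ell\in da]$ has a continuous density
$f_y\le C$. As $y\to\infty$, $f_y\to\bar Wp$ locally uniformly.
\end{proposition}

We write $\kappa=p(0)$. This is a positive number independent of $\beta$.

Two lemmas precede the proof. The first bounds the chance that replicas in
different fields separate very near the root.

\begin{lemma}\label{chaos}
For $r\in(0,q_*)$ and $y\in\R$,
\[
\E\sum_{i\ne j}w_iw_j^y\le\zeta(r)\big(1+\E|L(y)|\big).
\]
\end{lemma}

\begin{proof}
We use an auxiliary variable $z\in\R$, to be integrated out, much as in the
replica computation of \cite{lmw}. Let $A_i=e^{z+yb_i}Z_i(y)$ and
$p_i=A_i/(1+A_i)$. Let $\tilde w_i$ be the probability weights proportional to
$w_i(1+A_i)$, and put
\[
\pi_z=\sum_i\tilde w_ip_i=\frac{e^zZ(y)}{1+e^zZ(y)} .
\]
Then $\tilde w_i(1-p_i)=(1-\pi_z)w_i$ and $\tilde w_ip_i=\pi_zw_i^y$, so
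\[
\pi_z(1-\pi_z)\sum_{i\ne j}w_iw_j^y
=\sum_{i\ne j}\tilde w_i\tilde w_j(1-p_i)p_j .
\]
By Proposition \ref{cascade}(b,c), the mean of the right side given $\Lambda_r$
is $\zeta(r)\bar\pi_z(1-\bar\pi_z)$, where $\bar\pi_z=\E[\pi_z|\Lambda_r]$. By
concavity its full mean is at most $\zeta(r)F(z)(1-F(z))$, where
$F(z)=\E\pi_z$.

Now integrate in $z$. On the left, $\int\pi_z(1-\pi_z)\,dz=1$. On the right,
$F$ is the distribution function of $X=\Theta-\log Z(y)$, with $\Theta$ an
independent standard logistic variable. With primes denoting independent
copies, $\E|\Theta-\Theta'|=2$, and therefore
$\int F(1-F)=\frac12\E|X-X'|\le1+\E|L(y)|$.
\end{proof}

Let $M^\pm=L'(\pm y)$, so that $D'(y)=M^++M^-$.

\begin{lemma}\label{indep}
As $y\to\infty$, $(D(y)/\ell,M^+,M^-)\Rightarrow(\cD(1),M,M')$, and the three
limits are independent.
\end{lemma}

\begin{proof}
Fix $r$. Put $X_i^\pm=(\log Z_i)'(\pm y)\mp y(\chi_*-\chi(r))$ and
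$\hat M^\pm=\sum_iw_i^{\pm y}X_i^\pm$. Then
$M^\pm-\hat M^\pm=\av{B_r\mp y\chi(r)}_{\pm y}$, and Proposition
\ref{cascade}(a) gives
\[
\|M^\pm-\hat M^\pm\|_2\le\sqrt r,\qquad
\E\sum_iw_i^{\pm y}(X_i^\pm)^2\le1,\qquad
\E\sum_{i:\,\pm b_i\le0}w_i^{\pm y}\to0 .
\]
Let $\check M^\pm$ be the weighted average $\hat M^\pm$ restricted to the
clusters with $\pm b_i>0$ and renormalized (zero if there are none). By the
last two estimates, $\check M^\pm-\hat M^\pm\to0$ in probability. Given
$\Lambda_r$, the variables $\check M^+$ and $\check M^-$ are independent, since
they depend on disjoint parts of the Poisson process $(u_i,b_i,Z_i)$.

Next, $X_i^\pm$ depends only on $Z_i$, and reweighting by
$(e^{\pm yb_i}Z_i(\pm y))^{\zeta(r)}$ keeps $b_i$ and $Z_i$ independent. By
Proposition \ref{cascade}(c), each of $\hat M^\pm$ is therefore independent of
$\Lambda_r$. Lastly, by (\ref{coarse}), $D(y)/\ell$ differs from the
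$\Lambda_r$-measurable variable $D_r(y)/\ell$ by $o(1)$ in $L^2$.

Conditioning on $\Lambda_r$, we get for bounded Lipschitz $F_0,F_+,F_-$
\begin{multline*}
\E F_0(D(y)/\ell)F_+(M^+)F_-(M^-)\\
=\E F_0(\cD(1))\,\E F_+(M)\,\E F_-(M)+O(\sqrt r)+o(1).
\end{multline*}
Let $y\to\infty$ and then $r\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{local}]
\emph{Step 1: one Gaussian coordinate.} This step holds for all $y>0$ and
$\theta\in(0,q_*)$. Sample $\alpha^0$ from $v$, independently of the Brownian
motions, and put
\[
h(r)=\min(r/\theta,1)^{2/3},\qquad c=\tfrac12\sqrt{3\theta},\qquad
\xi=c\int_0^\theta h'(r)\,dB_r^{\alpha^0}.
\]
Write $h_\alpha=h(Q_{\alpha\alpha^0})\in(0,1]$. Since $\int h'^2=c^{-2}$, given
$(v,Q,\alpha^0)$ the variable $\xi$ is standard Gaussian and has covariance
$ch_\alpha$ with $g_\alpha$. So $\xi$ is independent of the $\sigma$-algebra
$\mathcal G$ generated by $v,Q,\alpha^0$ and all the $g_\alpha-c\xi h_\alpha$.

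For any quantity $X$ built from $g$, let $X[t]$ be its value when $g_\alpha$ is
replaced by $g_\alpha+c(t-\xi)h_\alpha$. Then $X[\cdot]$ is
$\mathcal G$-measurable and $\E X=\E\int X[t]\varphi(t)\,dt$, where $\varphi$
is the standard Gaussian density. We have
\[
\partial_tD(y)[t]=2yc\,\nu[t],\qquad
\nu=\tfrac12\big(\av h_y+\av h_{-y}\big)\le1 .
\]
The $t$-derivative of $\av h_{\pm y}[t]$ is $\pm yc$ times a variance. So
$\av h_y[t]$ is nondecreasing, $\av h_{-y}[t]$ is nonincreasing, and for all $t$
\[
\nu[t]\ge\underline\nu:=\tfrac12\min\big(\av h_y[0],\av h_{-y}[0]\big)>0 .
\]
Thus $t\mapsto D(y)[t]$ is an increasing diffeomorphism of $\R$. Let
$t_a=t_a(y)$ be the preimage of $a\ell$.

Now let $y\ge y_0$ and $\theta=\delta\ell^2/y^2$, with $\delta\in(0,1]$. Then
$2yc=\sqrt{3\delta}\,\ell$ and $\ell\theta=\delta/\rho$. By a change of
variables, the measure in the statement has density
\begin{equation}\label{density}
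f_y(a)=\frac1{\sqrt{3\delta}}\,\E\,\frac{\varphi(t_a)W[t_a]}{\nu[t_a]} .
\end{equation}

\emph{Step 2: the slope $\nu$ is close to one.} Put
$\psi^\pm=1/\av h_{\pm y}-1$, so that $0\le1/\nu-1\le\psi^++\psi^-$. By Lemma
\ref{chaos} and (\ref{var}),
\[
\E\av{\mathbf 1(Q_{\alpha\alpha^0}<r)}_{\pm y}\le C\ell r\le C\delta\,r/\theta .
\]
Since $(1/x-1)^{4/3}$ is convex on $(0,1]$, it follows that
\[
\E(\psi^\pm)^{4/3}\le\E\big\langle(\theta/Q_{\alpha\alpha^0})^{8/9}\,
\mathbf 1(Q_{\alpha\alpha^0}<\theta)\big\rangle_{\pm y}\le C\delta .
\]
Every monotone $F\ge0$ satisfies $\sup_t\varphi F\le\int|u|\varphi(u)F(u)\,du$,
because $|u|\varphi(u)$ has integral at least $\varphi(t)$ on each side of $t$.
Apply this to $F=\psi^\pm[\cdot]^{6/5}$ and use H\"older's inequality:
\begin{equation}\label{psi}
\E\sup_t\varphi(t)\psi^\pm[t]^{6/5}\le\E|\xi|(\psi^\pm)^{6/5}
\le C\delta^{9/10}.
\end{equation}

\emph{Step 3: the weight $W$ is nearly constant.} At $t=\xi$, the
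$t$-derivative of $M^\pm[t]$ is
\[
\dot M^\pm=c\av h_{\pm y}\pm\tfrac12yc\,
\av{(g_{\alpha^1}-g_{\alpha^2})(h_{\alpha^1}-h_{\alpha^2})}_{\pm y}.
\]
Ultrametricity gives
$|h_{\alpha^1}-h_{\alpha^2}|\le\mathbf 1(Q_{\alpha^1\alpha^2}<\theta)$. Also
$|M^\pm|^5\le\av{|g_{\alpha^3}\mp y\chi_*|^5}_{\pm y}$. After these bounds,
Proposition \ref{cascade}(a) lets us compute at $y=0$. There, given the
overlaps, the $g_{\alpha^a}$ are centered Gaussians of variance at most one.
Hence
\begin{equation}\label{dotM}
\E(1+|M^\pm|^5)|\dot M^\pm|\le C\big(c+yc\,\zeta(\theta)\big)
\le C\sqrt\delta\,(y^{-1/3}+\delta).
\end{equation}
Since $\varphi(t)\le\varphi(u)$ for $u$ between $0$ and $t$,
\begin{equation}\label{W}
\E\sup_t\varphi(t)\big|W[t]-W[0]\big|\le\E|\dot M^+|+\E|\dot M^-|
\le C\sqrt\delta\,(y^{-1/3}+\delta).
\end{equation}
The supremum of an integrable $C^1$ function is at most its total variation.
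So (\ref{dotM}) also gives
\[
\E\sup_t\varphi(t)M^\pm[t]^6
\le\E|\xi|(M^\pm)^6+6\,\E|M^\pm|^5|\dot M^\pm|\le C .
\]
Combining this with (\ref{psi}), by H\"older's inequality with exponents $6$
and $6/5$,
\begin{equation}\label{Wpsi}
\E\sup_t\varphi(t)W[t]\le C,\qquad
\E\sup_t\varphi(t)W[t]\psi^\pm[t]\le C\delta^{3/4}.
\end{equation}

\emph{Step 4: equicontinuity.} By (\ref{Wpsi}) and dominated convergence,
(\ref{density}) is continuous in $a$. It is therefore the same function for all
$\delta$, and $\delta=1$ gives $f_y\le C$. Compare it with
\[
\tilde f_y(a)=(3\delta)^{-1/2}\,\E\,\varphi(t_a)W[0].
\]
By (\ref{W}) and (\ref{Wpsi}), $|f_y-\tilde f_y|\le C(\delta^{1/4}+y^{-1/3})$.
Moreover $|t_a-t_{a'}|\le|a-a'|/(\sqrt{3\delta}\,\underline\nu)$, and
$\E\,W[0]/\underline\nu\le C$ by (\ref{Wpsi}). So $\tilde f_y$ is Lipschitz with
constant $C/\delta$. For $0<|a-a'|\le1$, the choice $\delta=|a-a'|^{4/5}$ yields
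\[
|f_y(a)-f_y(a')|\le C\big(|a-a'|^{1/5}+y^{-1/3}\big).
\]
By the Arzel\`a-Ascoli argument, every sequence $y\to\infty$ has a subsequence
along which $f_y$ converges locally uniformly to a continuous function. By
Lemma \ref{indep}, and since $W$ is bounded in $L^2$, the measures $f_y(a)\,da$
converge weakly to $\bar W\,\PP(\cD(1)\in da)$. This proves the existence of
$p$ and the convergence.

For positivity take $W=1$ and $\delta=1$. Then
$f_y(a)\ge\E\varphi(t_a)/\sqrt3$, and
\[
|t_a|\le\frac{|a|+|D(y)|/\ell+\sqrt3\,|\xi|}{\sqrt3\,\underline\nu}.
\]
The right side is tight as $y\to\infty$, by (\ref{var}) and (\ref{psi}). Hence
$p(a)>0$.
\end{proof}

\subsection{The weight of the negative overlaps}

\begin{theorem}\label{negative}
Let $\beta>1$, and let $\Pi=\lim_N\Pi_N$ be as in Theorem \ref{limit}.
\begin{itemize}
\item[(a)] As $y\to\infty$, $\Pi(y,y)\sim2\kappa\,\rho^{1/3}y^{-2/3}$.
\item[(b)] If $y>0$, $y'\to\infty$ and $y/y'\to0$, then $\Pi(y,y')\to1/2$.
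\item[(c)] For fixed $\lambda>1$, as $y\to\infty$,
\[
\Pi(y,\lambda y)\to\Psi(\lambda):=\PP\big(\cD(1)\cD(\lambda)<0\big).
\]
This limit is strictly positive and independent of $\beta$. It tends to $1/2$
as $\lambda\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Proposition \ref{local} with $W=1$ and dominated convergence give
\[
\ell\,\Pi(y,y)=\int\frac{f_y(a/\ell)}{2\cosh^2(a/2)}\,da\to2\kappa .
\]

(b) Passing to subsequences, assume that $y$ is bounded or tends to infinity.
Define $r$ by $\zeta(r)=[\ell(y')(1+\ell(y))]^{-1/2}$. Then
$\zeta(r)\ell(y')\to\infty$ and $k:=\zeta(r)\ell(y)\to0$. Put
$D^{(r)}(y)=\log(Z^{(r)}(y)/Z^{(r)}(-y))$. Lemma \ref{cut} gives
\begin{align*}
\E|D(y')-D_r(y')|&\le6/\zeta(r)=o(\ell(y')),\\
\E|D(y)-D^{(r)}(y)|&\le C\ell(y)(\sqrt k+k^2)=o(\ell(y)).
\end{align*}
Since $\cD(1)\ne0$ almost surely, $P(y')-\tanh(D_r(y')/2)\to0$ in probability.
Likewise $P(y)-\tanh(D^{(r)}(y)/2)\to0$: for the same reason if $y\to\infty$,
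and directly if $y$ is bounded. Now $D_r(y')$ is symmetric and independent of
$D^{(r)}(y)$. Hence $\E P(y)P(y')\to0$.

(c) The convergence follows from Theorem \ref{scaling}, because $\cD(1)$ and
$\cD(\lambda)$ have no atom at zero. Then (b) gives $\Psi(\lambda)\to1/2$. If
$\cD(1)$ and $\cD(\lambda^n)$ have opposite signs, so do $\cD(\lambda^j)$ and
$\cD(\lambda^{j+1})$ for some $j<n$. By self-similarity,
$\Psi(\lambda^n)\le n\Psi(\lambda)$. Taking $n$ large shows that
$\Psi(\lambda)>0$.
\end{proof}

\subsection{The number of reversals}

\begin{theorem}\label{reversals}
Let $\beta>1$, and let $R(Y)$ be the number of sign changes of
$P=\tanh(D/2)$ in $(0,Y]$.
\begin{itemize}
\item[(a)] For fixed $Y>0$, $R_N(Y)\Rightarrow R(Y)$ as $N\to\infty$.
\item[(b)] Almost surely, as $y\to\infty$, $y^{-2/3}D(y)$ has upper limit
$+\infty$ and lower limit $-\infty$. In particular $\limsup P(y)=1$,
$\liminf P(y)=-1$, and $R(Y)\to\infty$.
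\item[(c)] As $Y\to\infty$,
\[
\E R(Y)\sim3\kappa\sqrt{2/\pi}\;\,\E\big[(\bar Q+\bar Q')^{1/2}\big]\,
(\rho Y)^{1/3}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Use Step 1 above with a fixed $\theta$. By the implicit function theorem,
$y\mapsto t_0(y)$ is a smooth $\mathcal G$-measurable function on $(0,\infty)$,
and
\begin{equation}\label{root}
t_0'(y)=-\frac{D'(y)[t_0]}{2yc\,\nu[t_0]} .
\end{equation}
The positive zeros of $D$ are the solutions of $t_0(y)=\xi$. By Sard's theorem
and independence, almost surely $\xi$ is neither a critical value of $t_0$ nor
equal to $t_0(Y)$. So these zeros are simple, and $D(Y)\ne0$.

The entire function $G(z)=(Z(z)-Z(-z))/z$ has $G(0)=2M\ne0$. Thus its zeros in
$[0,Y]$ are simple and interior, and there are $R(Y)$ of them. Every real
function close enough to $G$ in $C^1[0,Y]$ has the same number of sign changes.
The claim follows from (\ref{ZN}).

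(b) Let $F$ be bounded and Lipschitz. We claim that
\begin{equation}\label{mix}
\E\,\Phi\,F(D(y)/\ell)\to\E\Phi\;\E F(\cD(1))
\end{equation}
for every bounded measurable functional $\Phi$ of $Z$. The set of integrable
variables $\Phi$ satisfying (\ref{mix}) is closed in $L^1$. For fixed $r$ it
contains the bounded functionals of $Z^{(r)}$, by (\ref{coarse}) and because
$Z^{(r)}$ is independent of $\Lambda_r$. Letting $r\to0$ in (\ref{fine}), it
contains the bounded continuous functions of finitely many values of $Z$. These
are dense, which proves the claim.

Suppose that $A=\{D(y)\le n\ell(y)\text{ for all }y\ge n\}$ has positive
probability for some integer $n$. By (\ref{mix}), conditionally on $A$ we still
have $D(y)/\ell\Rightarrow\cD(1)$. This forces $\cD(1)\le n$ almost surely,
contradicting $p>0$. So the upper limit is $+\infty$. The lower limit follows
from the symmetry $g\to-g$.

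(c) By Jensen's formula,
\[
R(y_0)\log2\le\log\max_{|z|=2y_0}|G(z)|-\log|2M| .
\]
The maximum is integrable, and
\[
\E\log\frac1{|M|}\le C+\frac12\E\log\frac1{\bar Q}
\le C+\frac12\int\log\frac1r\,\mu(dr)<\infty .
\]
Hence $\E R(y_0)<\infty$. For the remaining zeros we derive the Kac-Rice
formula directly. Take $\theta=\ell(Y)^2/Y^2$, which corresponds to some
$\delta\le1$ for each $y\in[y_0,Y]$. By the area formula,
\[
\E[R(Y)-R(y_0)\,|\,\mathcal G]=\int_{y_0}^Y\varphi(t_0(y))\,|t_0'(y)|\,dy .
\]
Insert (\ref{root}) and compare with (\ref{density}) for $W=|D'(y)|$.
Proposition \ref{local} then gives
\[
\E R(Y)-\E R(y_0)=\int_{y_0}^Y\frac{f_y(0)}{\ell(y)}\,dy
\sim3\kappa\,\E|M+M'|\,(\rho Y)^{1/3}.
\]
Finally, $M+M'$ is conditionally centered Gaussian with variance
$\bar Q+\bar Q'$.
\end{proof}

\section{Conclusions and Outlook}\label{final}

Below the critical temperature, a field $y/\sqrt N$ with $y$ large makes two
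replicas agree on an orientation, but the orientation depends on $y$ and never
settles. The exponents come from the linear behaviour of $\zeta$ at zero. The
amplitudes involve one universal number $\kappa$ and zero-field quantities:
$\rho$ and the law of $\bar Q$, which by Proposition \ref{array} is the
limiting law of the thermal average of $|q_{12}|$.

Three questions remain open. First, our estimates concern the limit
$N=\infty$: we do not control $y$ growing as a power of $N$, and we prove
convergence of $R_N(Y)$ in law but not in mean. Second, we have no closed form
for $\kappa$ or $\Psi$. Third, Lemma \ref{indep} suggests that
$Y^{-1/3}R(Y)$ converges in law to a multiple of the local time at zero of
$\cD$ on $[0,1]$, whereas we have determined only the asymptotics of its mean.

\end{document}
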